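# Means Before Identifiability: A Short Proof of Causal Effect Identification under Limited Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the identification of treatment effects when some covariate values occur in only one treatment group. Wu and Fukumizu showed that their generative prognostic model, Intact-VAE, recovers a treatment-dependent prognostic score and identifies conditional effects in this setting. Their proof rests on the affine identifiability of variational autoencoders (VAEs). We prove the theorem in a few lines from one equality of conditional means, with fewer hypotheses and no identifiability theorem. We also derive their sufficient condition for balance directly from likelihood ratios, and show that this condition needs two model laws to agree at a positive prior variance. Finally, we shorten the proof of their error bound and halve its imbalance term.

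## 1 Introduction

Causal inference from observational data compares treated and untreated subjects with similar covariates. Under *limited overlap*, some subjects have no counterpart in the other group. A *prognostic score* (Hansen, 2008) can restore the comparison: it keeps only the information that predicts the outcome, so subjects with different covariates may share a score.

Wu & Fukumizu (2022), hereafter WF, model this score as the latent variable of a VAE. Their main result, Theorem 1, says that a model fitting the data recovers the scores of both groups up to one injective map, and identifies the conditional average treatment effect (CATE).

Their proof identifies the decoder first. Following Khemakhem et al. (2020), it removes the noise, changes variables with a Jacobian, and solves a linear system for the sufficient statistics. It then invokes a sparsity argument of Sorrenson et al. (2020) to obtain an affine map for each group, and compares the coefficients of the two maps. Only at the end does it equate the fitted and true regression functions.

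We start from that last equality, which follows from the fit by taking means. It already provides the map from the true score to the learned score in each group. The balance hypothesis of the theorem says that the two maps agree, and their form is irrelevant.

The proofs are in Sec. A. Our contributions are:

1) a proof of WF's Theorem 1 using only conditional means and composition of functions (Sec. 3.2);
2) a direct proof of their sufficient condition for balance, without Jacobians or sparsity, and an example showing its limits (Sec. 3.3);
3) a shorter proof of their Theorem 2, with a better constant (Sec. 4).

The first proof does not depend on the other two.

### 1.1 Related work

**Limited overlap and prognostic scores.** It is known that overlap of a prognostic score can replace overlap of the covariates (Hansen, 2008; D'Amour et al., 2021, Sec. 4.2). The closest argument to ours is WF's proof of their Proposition 2; see also Wu & Fukumizu (2021, Theorem 4). It matches means when both the score and the prior are independent of the treatment. We take from it the matching of means and the step to non-overlapping covariate values. Our observation is that these also prove the treatment-dependent theorem. We know of no earlier proof of that theorem other than WF's.

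**Identifiable representation.** Comparing log-densities across values of an auxiliary variable is the method of Hyvärinen & Morioka (2016) and Khemakhem et al. (2020). Xi & Bloem-Reddy (2023) study the map $f^{-1}\circ f'$ between two decoders measure-theoretically, without smoothness. Sec. 3.3 uses both ideas. What we add is that WF's matrix condition is an identity between likelihood ratios, which aligns the two groups at once. Wu (2026) gives an algebraic route to identifiability for a different class, piecewise-affine decoders with mixture priors.

**Error bounds.** Sec. 4 uses the same ingredients as WF, whose decomposition follows Shalit et al. (2017). We combine them before integrating.

## 2 Setup and preliminaries

### 2.1 Potential outcomes and treatment effects

We observe a covariate $X\in\mathcal X$, a treatment $T\in\{0,1\}$, and the outcome $Y=Y(T)\in\mathbb R^d$, where $Y(0),Y(1)$ are the potential outcomes. Put
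$$\mu_t(x)=\mathbb E(Y(t)\mid X=x),\qquad \mathcal X_t=\{x\in\mathcal X: p(t|x)>0\}.$$
The CATE is $\mu_1-\mu_0$. A value $x$ is *overlapping* if it lies in $\mathcal X_0\cap\mathcal X_1$.

As in WF, conditional distributions are read pointwise, and an unquantified $t$ ranges over both treatments. We keep WF's labels for conditions and cite the numbering of their October 2021 arXiv version.

### 2.2 Prognostic scores and overlap

The data generating process (DGP) is the following.

**(G2)** $Y(t)=j_t(\mathbb P_t(X))+e$. The maps $j_0,j_1$ are injective on a common score space, and $e$ has mean zero and is independent of $(X,T)$.

The pair $(\mathbb P_0,\mathbb P_1)$ is called a *Pt-score* (PtS), and $\mu_t=j_t\circ\mathbb P_t$. The set of factual score values is $\mathcal P=\mathbb P_0(\mathcal X_0)\cup\mathbb P_1(\mathcal X_1)$.

The PtS is *overlapping* if both treatments have positive probability given any value of $\mathbb P_0(X)$, and given any value of $\mathbb P_1(X)$. The probability of $T=t$ given $\mathbb P_t(X)$ is an average of $p(t|x')$ over a level set of $\mathbb P_t$. Hence overlap implies:
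$$\text{for every }x\in\mathcal X\text{ there is }x'\in\mathcal X_t\text{ with }\mathbb P_t(x')=\mathbb P_t(x).\tag{1}$$

## 3 Identification under the generative prognostic model

Sec. 3.1 describes the model, and Sec. 3.2 states the main theorem. Sec. 3.3 treats the sufficient condition for balance given in WF's appendix.

### 3.1 Model, optimal parameters, and transition maps

Given $X=x$ and $T=t$, the model with parameter $\theta=(f,h,\kappa)$ generates
$$Z\sim\mathcal N\big(h_t(x),\,k\operatorname{diag}\kappa_t(x)\big),\qquad Y=f_t(Z)+\epsilon.\tag{2}$$
Here $Z\in\mathbb R^n$, the scale $k$ and the entries of $\kappa_t$ are positive, and $\epsilon$ is independent noise. The conditions on the model are:

**(M1)** $f_t$ is injective and differentiable.

**(M2)** $\mathbb P_t(x)=\mathbb P_t(x')$ implies $h_t(x)=h_t(x')$.

**(M3′)** $\epsilon$ has the law of $e$, and $k\to0$.

As $k\to0$, the prior collapses to the point $h_t(x)$. By continuity of $f_t$, the model law $p_\theta(y|x,t)$ becomes the law of $f_t(h_t(x))+\epsilon$. We call $\theta$ *optimal* if this limit equals the true law $p(y|x,t)$ for all $x\in\mathcal X_t$.

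WF compare $\theta$ with a *reference parameter* $\theta^*$, which is the DGP written in latent coordinates. For an injection $\Delta:\mathcal P\to\mathbb R^n$, it satisfies
$$f_t^*\circ\Delta=j_t\ \text{ on }\mathcal P,\qquad h_t^*=\Delta\circ\mathbb P_t\ \text{ on }\mathcal X_t.$$
Such functions exist when $n=d$: take $\Delta=j_0$ and $f_t^*=j_t\circ\Delta^{-1}$. Define the *transition maps*
$$\mathcal A_t=f_t^{-1}\circ f_t^*,\tag{3}$$
at those points $w$ for which $f_t^*(w)$ lies in the image of $f_t$. The balance condition is:

**(D2)** $\mathcal A_0=\mathcal A_1$ on $\Delta(\mathcal P)$. That is, at each point of $\Delta(\mathcal P)$ where one map is defined, so is the other, and they agree.

WF's equation (5) reads $f'_t=f_t\circ\mathcal A_t$, and their proof applies it with $f'=f^*$. So their maps are the maps (3), and their (D2) implies ours. We assume nothing about the form of $\mathcal A_t$, nor that it is defined anywhere. Sec. B.1 shows that the theorem would be false if (D2) did not cover the pair $(\theta,\theta^*)$.

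### 3.2 Identification by matching means

**Theorem 1** (Identification via recovery of PtS). *Take the DGP (G2) and the model (2) with $n=d$, under (M1) and (M3′). Let $\theta$ be optimal.*

1) *(Recovery of PtS) If (D2) holds, there is an injective map $v:\mathcal P\to\mathbb R^n$, the same for both $t$, such that $f_t\circ v=j_t$ and*
$$h_t(x)=v(\mathbb P_t(x))$$
*for all $x\in\mathcal X_t$, in particular for all overlapping $x$.*

2) *(CATE identification) If the PtS is overlapping and (M2) holds, then $\mu_t(x)=f_t(h_t(x))$ for both $t$ and all $x\in\mathcal X$.*

This contains WF's Theorem 1. Their statement also assumes a non-degeneracy condition (D1) on the prior, and it assumes (D2) for both conclusions.

The proof uses even less than is stated. Differentiability can be replaced by continuity. Noise matching enters only through $\mathbb E\epsilon=0$, and optimality only through the conditional means. Conclusion 2) uses no injectivity.

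The role of (D2) is also clear. Without it, each group still has its own injective map $f_t^{-1}\circ j_t$ from true to learned scores. Conversely, $f_t\circ v=j_t$ gives $\mathcal A_t\circ\Delta=v$ for both $t$. Thus (D2), as stated here, is necessary for conclusion 1).

### 3.3 Balance from likelihood ratios

In their appendix, WF replace (D2) by a condition on the priors. For $k>0$, write the prior density as
$$p_\theta(z|x,t)=\exp\{\lambda_t(x)^\top(z,z^2)-\alpha_t(x)\},$$
with the square taken coordinatewise. Given points $x_0,\dots,x_{2n}$, let $L_t$ be the matrix with columns $\lambda_t(x_i)-\lambda_t(x_0)$, and let $\beta_t$ be the vector with entries $\alpha_t(x_i)-\alpha_t(x_0)$, for $1\le i\le 2n$.

**(D2′)** $L_0$ and $L_1$ are invertible, $L_0^{-1}L_1=C$, and $\beta_0-C^{-\top}\beta_1=u/k$. The points $x_i$, the matrix $C$ and the vector $u$ are common to the parameters being compared.

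To interpret this, collect the log-likelihood ratios of the prior in a vector:
$$\ell_t(z):=\Big(\log\frac{p_\theta(z|x_i,t)}{p_\theta(z|x_0,t)}\Big)_{i=1}^{2n}=L_t^\top(z,z^2)-\beta_t.\tag{4}$$
Substituting $L_1=L_0C$ and $\beta_1=C^\top(\beta_0-u/k)$ gives
$$\ell_1=C^\top(\ell_0+u/k).\tag{5}$$
So the ratios of the two groups determine each other, by a rule shared by the parameters.

**Proposition 1** (Balance from the priors). *Fix $k>0$. Let $\theta,\theta'$ satisfy (D2′) and have continuous injective decoders on $\mathbb R^n$. Suppose that the characteristic function of $\epsilon$ is nonzero almost everywhere, and that $p_\theta(y|x_i,t)=p_{\theta'}(y|x_i,t)$ for all $i,t$. Then there is one map $\mathcal A:\mathbb R^n\to\mathbb R^n$ with $f'_t=f_t\circ\mathcal A$ for both $t$. In particular, for $\theta'=\theta^*$, (D2) holds.*

WF's argument uses the same two suppositions without listing them in the theorem. The noise condition comes from Khemakhem et al. (2020, Theorem 1(i)), whose proof they follow. It can be dropped if the laws agree for all small $k$ (Sec. B.2).

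Equality of the laws at positive $k$ is the premise of WF's Lemma 1. It does not follow from optimality in the limit, and without it (D2′) does not imply conclusion 1) (Sec. B.1). This qualification concerns only the variant in their appendix. It affects neither their Theorem 1 under (D2) nor the identification of the CATE.

## 4 Bounding the estimation error

For estimation, WF use an encoder, and give the decoder a noise scale $g_t(z)\neq0$. Fix $x$, and take $Y$ scalar as they do; for vector outcomes, sum over coordinates. Let $q_t$ be the encoder's law of $Z$ given $(x,t)$, and put $q=p(0|x)q_0+p(1|x)q_1$.

Given $\mathbb P_t(X)=z$, the outcome $Y(t)$ has mean $j_t(z)$. Denote its variance by $\sigma_t^2(z)$, and define the loss
$$\mathcal L_t(z)=g_t(z)^{-2}\,\mathbb E\big[(Y(t)-f_t(z))^2\mid\mathbb P_t(X)=z\big].$$
The CATE error, factual risks, intrinsic variance and imbalance are
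$$\epsilon_f=\mathbb E_q\big[(f_1-f_0)-(j_1-j_0)\big]^2,\qquad \epsilon_{F,t}=\mathbb E_{q_t}\mathcal L_t,$$
$$\mathbb V=\mathbb E_q(\sigma_0^2+\sigma_1^2),\qquad \mathbb D=\sum_t\sqrt{D_{\rm KL}(q_t\Vert q_{1-t})/2}.$$

**Theorem 2** (CATE error bound). *If $\mathcal L_t\le M$ and $|g_t|\le G$, then*
$$\epsilon_f\le2\big[G^2\big(\epsilon_{F,0}+\epsilon_{F,1}+\tfrac12M\mathbb D\big)-\mathbb V\big].$$

WF's Theorem 2 has $M\mathbb D$ in place of $\frac12M\mathbb D$.

## 5 Conclusion

The identification theorem for Intact-VAE follows from matching conditional means. Overlap of the score and (M2) extend the match to counterfactual assignments, while (D2) puts the two recovered scores in the same coordinates. The Gaussian form of the prior matters only for verifying (D2) at positive variance, and there one identity of likelihood ratios is enough.

## A Proofs

**Proof of Theorem 1.** For $x\in\mathcal X_t$, optimality says that $f_t(h_t(x))+\epsilon$ and $j_t(\mathbb P_t(x))+e$ have the same law. Taking means,
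$$f_t(h_t(x))=j_t(\mathbb P_t(x))\qquad(x\in\mathcal X_t).\tag{6}$$

1) Since $j_t=f_t^*\circ\Delta$, equation (6) says that $\mathcal A_t$ is defined at $\Delta(\mathbb P_t(x))$ and takes the value $h_t(x)$ there. By (D2), the map $v:=\mathcal A_0\circ\Delta=\mathcal A_1\circ\Delta$ is therefore defined on all of $\mathcal P$, and $h_t=v\circ\mathbb P_t$ on $\mathcal X_t$. Moreover $f_t\circ v=f_t^*\circ\Delta=j_t$ is injective, so $v$ is injective.

2) Given $x\in\mathcal X$ and $t$, choose $x'\in\mathcal X_t$ as in (1). By (M2) and (6),
$$f_t(h_t(x))=f_t(h_t(x'))=j_t(\mathbb P_t(x'))=j_t(\mathbb P_t(x))=\mu_t(x).\qquad\blacksquare$$

**Proof of Proposition 1.** Fix $t$. Cancel the characteristic function of $\epsilon$ from the two equal laws. The remaining characteristic functions agree almost everywhere, hence everywhere by continuity. So, given $(x_i,t)$, the variables $f_t(Z)$ and $f'_t(Z')$ have a common law $\nu_i$.

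A continuous injection on $\mathbb R^n$ maps closed sets to $\sigma$-compact sets, so its image and its inverse are Borel. By (4), the vector $(\log d\nu_i/d\nu_0)_i$ is thus equal, $\nu_0$-almost everywhere, both to $\ell_t\circ f_t^{-1}$ and to $\ell'_t\circ f_t'^{-1}$. Now $\nu_0$ is carried by the image of $f_t$, and it is the image under $f'_t$ of a Gaussian with positive density. Hence, for Lebesgue-almost every $w$, the point $z_t:=f_t^{-1}(f'_t(w))$ exists and
$$\ell_t(z_t)=\ell'_t(w).\tag{7}$$

Both parameters satisfy (5), with the same invertible $C$ and the same $u$. So (7) gives $\ell_0(z_t)=\ell'_0(w)$ for *both* $t$. By (4),
$$(z_t,z_t^2)=L_0^{-\top}\big(\ell'_0(w)+\beta_0\big)=:(\mathcal A(w),\mathcal B(w)).\tag{8}$$
The right side is continuous in $w$ and does not depend on $t$. Thus $f'_t=f_t\circ\mathcal A$ almost everywhere, and by continuity everywhere. $\blacksquare$

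The affine form of $\mathcal A$ was not needed, but it can be read from (8) by comparing squares, as in Sorrenson et al. (2020). The coordinates of $\mathcal A$ and $\mathcal B$ are polynomials of degree at most two without mixed terms, and $\mathcal A^2=\mathcal B$. So each coordinate of $\mathcal A$ is affine in a single variable. Since $f'_t$ is injective, $\mathcal A$ is a coordinatewise scaling and shift, up to a permutation.

**Proof of Theorem 2.** At every $z$,
$$\tfrac12\big[(f_1-j_1)-(f_0-j_0)\big]^2+\sigma_0^2+\sigma_1^2\le\sum_t\big[(f_t-j_t)^2+\sigma_t^2\big]=\sum_tg_t^2\mathcal L_t.$$
Integrating against $q$ gives $\frac12\epsilon_f+\mathbb V\le G^2\sum_t\mathbb E_q\mathcal L_t$.

Let $\delta=\sup_B|q_0(B)-q_1(B)|$. Since $q-q_t=p(1-t|x)(q_{1-t}-q_t)$ and $0\le\mathcal L_t\le M$,
$$\sum_t\mathbb E_q\mathcal L_t\le\sum_t\big[\epsilon_{F,t}+p(1-t|x)M\delta\big]=\epsilon_{F,0}+\epsilon_{F,1}+M\delta.$$
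Pinsker's inequality states that $\delta\le\sqrt{D_{\rm KL}(q_t\Vert q_{1-t})/2}$. Averaging over $t$ gives $\delta\le\mathbb D/2$. $\blacksquare$

## B Expositions

Nothing in this section is used in Sec. A.

### B.1 Optimality and (D2′) alone do not give recovery

Let $n=d=1$. Let $X$ be uniform on $\{-1,0,1,8\}$, let $T$ be an independent fair coin, and let $Y(t)=X+e$ with $e$ standard normal. Take $\mathbb P_t$, $j_t$, $\Delta$, $f_t^*$ and $h_t^*$ to be the identity. Define $\theta$ by
$$f_0(z)=z,\quad h_0(x)=x,\qquad f_1(z)=z^3,\quad h_1(x)=x^{1/3},$$
and give both parameters $\kappa_t(x)=1+x^2$.

Both parameters satisfy (M1) and are optimal under (M3′). At $(x_0,x_1,x_2)=(0,1,-1)$, their priors coincide for both treatments, and
$$L_0=L_1=\frac1{4k}\begin{pmatrix}2&-2\\1&1\end{pmatrix}.$$
This matrix is invertible. So both members of the class $\{\theta,\theta^*\}$ satisfy WF's non-degeneracy condition, and (D2′) with $C=I$ and $u=0$. Yet conclusion 1) would require $v(8)=h_0(8)=8$ and $v(8)=h_1(8)=2$.

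Here (D2) fails, because $\mathcal A_0(w)=w$ and $\mathcal A_1(w)=w^{1/3}$. The two model laws also differ at every $k>0$, since their means at $x=t=1$ are $1+6k$ and $1$. A balance condition imposed only on pairs with equal laws at positive variance would therefore hold trivially in this class, and would not give recovery.

### B.2 Removing the noise condition from Proposition 1

Suppose that the two model laws at $(x_i,t)$ agree for all small $k$, with arbitrary noise $\epsilon$. Write
$$Z=h_t(x_i)+R\,SU,\qquad S=(\operatorname{diag}\kappa_t(x_i))^{1/2},$$
where $U$ is uniform on the unit sphere, and $R$ is independent of $U$ with density proportional to $r^{n-1}e^{-r^2/(2k)}$. Let $\psi_r$ be the characteristic function of $f_t(h_t(x_i)+rSU)$, and define $\psi'_r$ likewise.

The characteristic function of $\epsilon$ is nonzero on a ball around $0$. For $\xi$ in this ball and all small $k$,
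$$\int_0^\infty\big(\psi_r(\xi)-\psi'_r(\xi)\big)\,r^{n-1}e^{-r^2/(2k)}\,dr=0.$$
Uniqueness of the Laplace transform in $r^2$, with continuity in $r$, gives $\psi_r=\psi'_r$ on the ball for every $r>0$. Both are characteristic functions of compactly supported laws, so they are analytic and agree everywhere. Integrating over $r$ shows that $f_t(Z)$ and $f'_t(Z')$ have the same law. This was the only use of the noise condition.
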